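# A RANDOM PARTITION CAN BEAT THE NATURAL ONE IN THE NESTED PARTITIONS METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the Nested Partitions (NP) method, with uniform sampling and backtracking by one level, gains from a partition that keeps similar solutions together. Consider a smooth objective on a grid of $n$ points in fixed dimension $D$, with a nondegenerate minimizer placed uniformly at random. With exact evaluations and a fixed sample size, the natural partition into dyadic cubes takes $n^{(1/(4D)+o(1))\log_2 n}$ iterations to reach the optimum, with high probability. A uniformly random partition takes at most $n^{2+o(1)}$. For a parabola on a line, no balanced binary partition achieves a smaller exponent with high probability. For the natural partition we also find the critical sample size, which is of order $(\log n)^D$, and a limit law that includes the effect of normal simulation noise.

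## 1 INTRODUCTION

Many methods for discrete simulation optimization divide the feasible region recursively and let random samples decide where to look next. The user of such a method must supply the partition. When the design parameters lie on a grid and the performance varies smoothly, the obvious choice is to halve the range of every parameter repeatedly.

The *nested partitions* (NP) method is of this type. It generates a Markov chain on the regions of the partition and reports the singleton visited most often. Ólafsson and Shi (1998) study the conductance of this chain in terms of a transition probability, which they estimate to obtain a stopping criterion. For deterministic problems, Shi and Ólafsson (2000) bound the expected number of iterations in terms of hitting probabilities, and Wu (2021) corrects these bounds. Ólafsson (2004) chooses sample sizes so as to control the probability of a correct move. A recurring recommendation is that the partition should cluster good solutions (Shi and Ólafsson, 2009). We know of no analysis that derives the running time from the objective and the partition, and so tests this recommendation.

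In this paper we ask whether the natural partition of a smooth problem is better than a partition drawn at random. For a fixed sample size and accurate simulation it is much worse. With high probability over the position of the optimum and the sampling, it needs superpolynomially many iterations to reach the optimum. After any polynomial number of iterations, the reported solution has only a bounded number of correct digits. A random partition reaches the optimum in nearly quadratic time, and for a noiseless parabola this exponent is the best that a balanced binary partition can achieve with high probability. With exact evaluations, the natural partition becomes efficient once the sample size is of larger order than $(\log n)^D$.

The cause is the clustering itself. Sooner or later the method enters a small cube next to the one that holds the optimum. Every point of that cube is better than almost every point outside it, so backtracking is rare, and leaving the cube from maximum depth takes many backtracking moves in close succession.

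Each half of this mechanism has a precedent. Cell boundaries cause errors in nearest neighbor search with partition trees (Dasgupta and Sinha, 2013), and dead ends slow down biased random walks on trees (Lyons, Pemantle, and Peres, 1996). Related negative results concern bandit tree search on specially constructed trees (Coquelin and Munos, 2007) and greedy box splitting on convex quadratics (Anikin et al., 2026). Our results are for the basic NP method. They do not cover variants that use local search, retain earlier samples, or backtrack to the whole feasible region, such as that of Pichitlamken and Nelson (2003).

Section 2 defines the chain and proves two general lemmas. Section 3 gives the limit law for the natural partition, and Section 4 the accuracy of the reported solution. Section 5 treats random partitions, and Section 6 proves the lower bound for all balanced binary partitions. Section 7 works out an example, and Section 8 summarizes.

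## 2 THE NP MARKOV CHAIN

We minimize a function $J$ with a unique minimizer $\theta^*$ over a set $\Theta$ of $n=M^d$ points, where $M\ge2$. A simulation run at $\theta$ returns

$$L(\theta)=J(\theta)+\eta Z,$$

where $\eta\ge0$ and the noise variable $Z$ is standard normal, independently for each run.

The partition is *balanced*. That is, $\Theta$ has depth zero, and every region of depth less than $d$ is split into $M$ subregions of equal size. The region that was split to obtain $v$ is denoted by $s(v)$.

The chain $\sigma(k)$ starts at $\sigma(0)=\Theta$. In state $v$ an iteration proceeds as follows.

1. **Partitioning.** The *competing regions* are the $M$ subregions of $v$, or $v$ itself if it is a singleton, together with the surrounding region $\Theta\setminus v$ if that is nonempty.
2. **Sampling.** From each competing region, $N$ points are drawn independently and uniformly, and each draw is simulated once. The *index* of the region is the smallest result.
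3. **Moving.** The region with the smallest index wins, with ties broken uniformly at random. If the surrounding region wins, the chain backtracks to $s(v)$. Otherwise it moves to the winner.

This is the algorithm of Ólafsson and Shi (1998) with uniform sampling and equal sample sizes. After $k$ iterations it reports $\sigma_k^{(1)}$, a most frequently visited singleton.

Write

$$a(v)=P(s(v),v),\qquad b(v)=P(v,s(v))$$

for the probabilities of entering $v$ and of backtracking from it. Let $\sigma_j$ be the region of depth $j$ containing $\theta^*$, and let $T_j$ be the time of the first visit to $\sigma_j$. Our main quantity is $T=T_d$. It is finite almost surely, because a competing region that contains $\theta^*$ wins with positive probability. The method cannot report the optimum before time $T$. If $\eta=0$, the optimum is absorbing and is reported from time $2T$ on.

The first lemma shows that a region has a fair chance of winning unless a competitor is much richer in good points.

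**Lemma 1** *Let $v$ be a competing region and let $K\ge1$. Suppose that, for every $t$, the fraction of points with $J\le t$ in each other competing region is at most $K$ times that fraction in $v$. Then $v$ wins with probability at least $1/(2KM(M+1))$.*

*Proof:* The inequality between distribution functions is preserved when independent noise is added. It is also preserved when the minimum of $N$ results is taken, since $x\mapsto1-(1-x)^N$ is increasing and concave on $[0,1]$ and vanishes at zero.

Represent the index of $v$ as $G^{-1}(U)$, where $G$ is its distribution function and $U$ is uniform on $[0,1]$. Given $U$, each of the at most $M$ other regions has a strictly smaller index with probability at most $KU$. Thus $v$ is at least tied for first with probability at least $\int_0^1(1-KMu)_+\,du=1/(2KM)$. It wins a tie with probability at least $1/(M+1)$. □

The second lemma bounds the time needed to leave a branch.

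**Lemma 2** *Let $w$ have depth $j+1$, and let $\tau(w)$ be the time to reach $s(w)$ from $w$.*

*(a) If $b(v)\ge\beta>0$ for all regions $v\subseteq w$, then $E\tau(w)\le d\,\beta^{-(d-j)}$.*

*(b) Let $0<\beta\le1/4$. If $b(v)\le\beta$ for all regions $v\subseteq w$ that can be visited before $\tau(w)$, then*

$$P(\tau(w)\le k)\le2\beta+k(2\beta)^{d-j}.$$

*Proof:* In (a), the chain reaches $s(w)$ within $d-j$ steps with probability at least $\beta^{d-j}$, from any $v\subseteq w$.

In (b), let $f(v)=(2\beta)^{i-j}$ for $v$ of depth $i$. At a nonsingleton, one step multiplies $f$ in expectation by at most $1/2+2\beta\le1$. At a singleton, the expected increase is at most $(2\beta)^{d-j}$. The mean of $f$ at time $\min\{k,\tau(w)\}$ is therefore at most $2\beta+k(2\beta)^{d-j}$, while $f(s(w))=1$. □

From now on, limits are taken as $d\to\infty$, and *with high probability* means with probability tending to one. The positive constants $c$ and $C$ may change from line to line and never depend on $d$ or $\theta^*$.

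## 3 THE NATURAL PARTITION

**Definition 1** *Fix $D\ge1$ and a continuous function $F$ on $[-1,1]^D$ that is positive away from the origin and satisfies*

$$F(y)=Q(y)+O(|y|^3)\quad\text{as }y\to0,$$

*where $Q$ is a positive definite quadratic form. In the* smooth problem, *$\Theta$ is the set of centers of the dyadic cubes of side $2^{-d}$ in $[0,1]^D$, the optimum $\theta^*$ is uniform on $\Theta$, and $J(\theta)=F(\theta-\theta^*)$. The* natural partition *has $M=2^D$, and its regions of depth $j$ are the dyadic cubes of side $2^{-j}$.*

Here $|y|$ is the maximum norm, and we identify a cube with the grid points in it. We write the noise level as

$$\eta=4^{-\gamma d},\quad 0\le\gamma\le\infty,\qquad\text{and set}\quad g=\min\{\gamma,1\}.$$

Thus simulation resolves the objective near $\theta^*$ down to depth about $gd$, and $\gamma=\infty$ means exact evaluation. In this section $N$ may depend on $d$, subject to $\log N=o(d)$, and constants do not depend on $N$.

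The assumptions give $c|y|^2\le F(y)\le C|y|^2$. Counting grid points around $\theta^*$, we obtain for $t\ge0$ and $0\le j\le d$

$$\begin{aligned}\#\{\theta\in\Theta:J(\theta)\le t\}&\le C(1+2^d\sqrt t)^D,\\ \#\{\theta\in\sigma_j:J(\theta)\le t\}&\ge c\min\{|\sigma_j|,(1+2^d\sqrt t)^D\}.\end{aligned}\tag{1}$$

Let $2^{-j}\delta_j$ be the distance from $\theta^*$ to the boundary of the cube $\sigma_j$. Counting in each coordinate gives

$$P(\delta_j\le r)\le4Dr.\tag{2}$$

Hence the event $\mathcal G=\{\delta_j\ge d^{-2}\text{ for }1\le j\le d\}$ has high probability.

**Lemma 3** *For the smooth problem with the natural partition, the following hold.*

*(a) For $1\le j\le d$, we have $a(\sigma_j)\ge c$.*

*(b) If $j\ge1$ and $v\subseteq\sigma_j$, then*

$$b(v)\le\beta_j:=CN\left((4^{-j}+d\eta)^{D/2}+e^{-d^2/2}\right).$$

*(c) On $\mathcal G$, if $0\le j<d$ and $v\subseteq\sigma_j\setminus\sigma_{j+1}$, then*

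$$b(v)\ge cN^{-2}d^{-2D}M^{-\min\{j,gd\}}.$$

*Proof:* Every competitor of $\sigma_j$ has at least $|\sigma_j|$ points. By (1), Lemma 1 applies with a constant $K$, which proves (a).

For (b), all noise variables in an iteration have absolute value at most $d$, except with probability $CNe^{-d^2/2}$. When they do, backtracking requires a draw from $\Theta\setminus v$ with $J\le C4^{-j}+2d\eta$. Now use (1) and $|\Theta\setminus v|\ge n/2$.

For (c), every point of $v$ has $J\ge c4^{-j}d^{-4}$. By (1), at least $cnM^{-j}d^{-2D}$ points are strictly better than all points of $v$. The chain backtracks if the first draw from the surrounding region is one of these and its noise variable is smaller than all those used inside $v$. The second event is independent of the first and has probability at least $1/(MN+1)$. This proves (c) when $j\le\gamma d+C_0$, for any fixed $C_0$.

Suppose $j>\gamma d+C_0$. At least $cnM^{-\gamma d}$ points have $J\le\eta$, and at least half of them lie outside $v$ if $C_0$ is large. A draw of such a point causes backtracking if its noise variable, increased by one, is still smaller than those used inside $v$. The likelihood ratio of two unit-variance normal laws whose means differ by one has second moment $e$. By the Cauchy–Schwarz inequality, the event therefore has probability at least $e^{-1}(MN+1)^{-2}$. □

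We note that the bounds in (b) and (c) are both $M^{-\min\{j,gd\}+o(d)}$, uniformly in $j$.

**Definition 2** *There is a* wrong turn *at depth $j<d$ if the move following time $T_j$ is to a subregion of $\sigma_j$ other than $\sigma_{j+1}$.*

Given $\theta^*$, these events are independent by the strong Markov property. We denote their conditional probabilities by $q_j$. To count them we use a standard Poisson approximation.

**Proposition 1** *Let $W=\sum_j\zeta_j$ be a finite sum of indicators such that each $\zeta_j$ is independent of the family $\{\zeta_i:|i-j|\ge m\}$. Then*

$$|P(W=0)-e^{-EW}|\le\sum_{|i-j|<m}E\zeta_i\,E\zeta_j+\sum_{0<|i-j|<m}E\zeta_i\zeta_j.$$

*Proof:* This is contained in Theorem 1 of Arratia, Goldstein, and Gordon (1989). □

Let $Y$ be the point that minimizes $Q$ in a Poisson process of unit intensity on $\mathbf R^D$, and set

$$\kappa=\tfrac12\sum_{i=1}^DE|Y_i|.$$

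For $D=1$ this gives $\kappa=1/4$.

**Lemma 4** *Suppose that $g>0$ and $\kappa dN^{-1/D}\to\lambda\in[0,\infty]$. The probability of no wrong turn at the depths $\alpha d<j<\alpha'd$ tends to $e^{-\lambda(\alpha'-\alpha)}$ if $0<\alpha<\alpha'<g$, and to zero if $g<\alpha<\alpha'<1$.*

*Proof:* In the second case, $J/\eta\le C4^{-(\alpha-g)d}$ on $\sigma_j$. The $MN$ results from the subregions are thus within total variation distance $o(1)$ of pure noise. Since $\beta_j=o(1)$, symmetry gives $q_j\ge1-1/M-o(1)$, and the claim follows.

For the first case we pass to a continuous problem. Split the unit cube into $M$ cubes of side $1/2$ and draw $N$ uniform points from each. For $u\in[0,1]^D$, let $q(u)$ be the probability that the drawn point $x$ minimizing $Q(x-u)$ is not in the same cube as $u$. Any two of the values $Q(x-u)$ are within $2\epsilon$ of each other with probability at most $C\sqrt\epsilon$. Perturbing all values by at most $\epsilon$ therefore changes the minimizer with probability at most $CN^2\sqrt\epsilon$.

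Generate $\theta^*$ by rounding a uniform point $U\in[0,1]^D$ to the grid, and generate the draws by rounding in the same way. Put $u_j=2^jU\bmod1$, and rescale $\sigma_j$ to the unit cube. If the noise variables are bounded by $d$, then $4^j$ times the result for a draw $x$ is

$$Q(x-u_j)+O(2^{j-d}+2^{-j}+4^jd\eta).$$

It follows that

$$|q_j-q(u_j)|\le CN^2(2^{j-d}+2^{-j}+4^jd\eta)^{1/2}+C\beta_j.\tag{3}$$

This is exponentially small in $d$ for $\alpha d<j<\alpha'd$. It remains to find the limit of $E\prod_j(1-q(u_j))$ over this range.

Let $\Delta(u)=\min_i|u^i-1/2|$, where $u^i$ is the $i$-th coordinate. A draw in the cube of $u$ within distance $c\Delta(u)$ of $u$ beats all draws from the other cubes. Hence

$$q(u)\le\exp(-cN\Delta(u)^D).\tag{4}$$

On the set where the minimum defining $\Delta$ is attained at $i$, substitute $u^i=1/2+z/(2N^{1/D})$. Fix $z$, and fix the other coordinates outside $\{0,1/2,1\}$. As $N\to\infty$, the draws, centered at $u$ and magnified by $2N^{1/D}$, converge to a unit Poisson process. So $q(u)$ tends to $P(Y_i<-z)$ for $z>0$ and to $P(Y_i>-z)$ for $z<0$. By (4) and dominated convergence,

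$$\int q(u)\,du=(\kappa+o(1))N^{-1/D}\quad\text{as }N\to\infty.\tag{5}$$

Each $u_j$ is uniform, so a union bound settles the case $\lambda=0$.

Next let $0<\lambda<\infty$, so that $N$ has order $d^D$. Put $m=\lceil\sqrt d\rceil$ and $r=d^{-0.9}$. Obtain $\hat u_j$ from $u_j$ by keeping the first $m$ binary digits of each coordinate and redrawing the rest, independently for each $j$. Then

$$|q(\hat u_j)-q(u_j)|\le CN^22^{-m/2}=o(1/d).$$

Let $\zeta_j$ be conditionally independent indicators with means $q(\hat u_j)$. They satisfy the hypothesis of Proposition 1. By (5), $E\zeta_j=O(1/d)$ and $EW\to\lambda(\alpha'-\alpha)$.

We claim that, for $l\ge1$ and large $d$,

$$P(\Delta(u_j)\le2r,\ \Delta(u_{j+l})\le2r)\le Cr^2.$$

Different coordinates are independent, so it suffices to consider one uniform coordinate $x$ such that both $x$ and $2^lx\bmod1$ are within $2r$ of $1/2$. Given the first condition, $2^lx$ is uniform on an interval of length $2^{l+2}r$ centered at an integer. If this length is below $1/2$, the second condition is impossible. Otherwise it has conditional probability at most $Cr$. This proves the claim.

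Together with (4), the claim gives $E\zeta_j\zeta_{j+l}\le Cr^2$. The error in Proposition 1 is thus $O(dmr^2)=o(1)$, as required.

Finally let $\lambda=\infty$. Put $m=\lceil D^{-1}\log_2N\rceil+m_0$, where $m_0$ is a large constant. Let $B_j$ be the event that the first coordinate of $u_j$ begins with the $m$ digits $10\cdots0$. On $B_j$, an adjacent cube receives a draw within distance $2^{1-m}$ of $u_j$ with probability at least $c$. Independently, the cube of $u_j$ receives no draw that could beat such a point, with probability at least $1-CN2^{-mD}\ge1/2$. Therefore

$$q(u_j)\ge c\quad\text{on }B_j.\tag{6}$$

Any two of the events $B_j$ are disjoint or independent. The number that occur thus has variance at most its mean, and the mean has order $dN^{-1/D}\to\infty$. So this number tends to infinity in probability, and (6) completes the proof. □

We now account for the time. Among the iterations before $T$, let $V$ count those spent in the states $\sigma_0,\dots,\sigma_{d-1}$, and let $W_j$ count those spent in regions contained in $\sigma_j\setminus\sigma_{j+1}$. Then $T=V+\sum_jW_j$. Put

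$$\varphi(t)=\min\{t,g\}(1-t).$$

**Lemma 5** *With high probability,*

*(a) $V\le M^{o(d^2)}$, and $W_j\le M^{d^2(\varphi(j/d)+o(1))}$ for all $j<d$.*

*If $g>0$ and $\epsilon>0$ is fixed, then with high probability also*

*(b) the chain does not backtrack from any $\sigma_j$ with $j\ge\epsilon d$ before time $T$;*

*(c) after each wrong turn at a depth $j\ge\epsilon d$, the return to $\sigma_j$ takes at least $M^{d^2(\varphi(j/d)-o(1))}$ iterations.*

*The error terms are uniform in $j$.*

*Proof:* Condition on $\theta^*$, and assume $\mathcal G$. From any $\sigma_j$ the chain descends directly to the optimum with probability at least $c^d$, so $EV\le dc^{-d}$. Every entry into a wrong subregion follows an iteration counted by $V$. Lemmas 2(a) and 3(c) thus give $EW_j\le M^{d^2(\varphi(j/d)+o(1))}$. Markov's inequality and a union bound prove (a).

The first move from $\sigma_j$ to one of $\sigma_{j-1}$ and $\sigma_{j+1}$ goes to $\sigma_{j-1}$ with probability at most $C\beta_j$. Since $\sum_{j\ge\epsilon d}\beta_j\to0$, all these first moves go to $\sigma_{j+1}$ with high probability. This implies (b).

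For (c), apply Lemma 2(b) with $k=\lfloor d^{-2}(2\beta_j)^{-(d-j)}\rfloor$ and sum the failure probabilities $2\beta_j+d^{-2}$ over $j$. □

We can now state the limit law.

**Theorem 1** *Consider the smooth problem with the natural partition, noise level $4^{-\gamma d}$, and $g=\min\{\gamma,1\}$. Suppose that $\log N=o(d)$ and $\kappa dN^{-1/D}\to\lambda\in[0,\infty]$. Then*

$$\frac{\log_MT}{d^2}\ \longrightarrow\ \max_{t\in\Pi\cup\{g\}}t(1-t)\tag{7}$$

*in distribution, where $\Pi$ is a Poisson process of rate $\lambda$ on $[0,g]$, and $\Pi=[0,g]$ if $\lambda=\infty$. If $\eta=0$, then moreover*

$$P(T=d)\ge1-CdN^{-1/D}.\tag{8}$$

*Proof:* If $g=0$, then (7) follows from Lemma 5(a). Let $g>0$, and let $X_d$ be the maximum of $\varphi(j/d)$ over the depths of wrong turns, with $X_d=0$ if there are none.

On the event in Lemma 5(b), $W_j=0$ at every depth $j\ge\epsilon d$ without a wrong turn. Also $\varphi\le\epsilon$ on $[0,\epsilon]$. Parts (a) and (c) therefore give

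$$|d^{-2}\log_MT-X_d|\le\epsilon+o(1)$$

with high probability, for every $\epsilon>0$.

For $x>0$, the set $I_x=\{t:\varphi(t)>x\}$ is an open interval. If $x<\varphi(g)$, it contains a subinterval of $(g,1)$, so Lemma 4 gives $P(X_d\le x)\to0$. If $x>\varphi(g)$ and $I_x$ is nonempty, its closure lies in $(0,g)$, and Lemma 4 gives $P(X_d\le x)\to e^{-\lambda|I_x|}$. If $I_x$ is empty, the probability is one. These limits give the distribution function of the right side of (7).

Now let $\eta=0$. In state $\sigma_{j-1}$, the region $\sigma_j$ wins if one of its draws is within $c\delta_j2^{-j}$ of $\theta^*$. This fails with probability at most $\exp(-cN\delta_j^D)$, whose mean is at most $CN^{-1/D}$ by (2). Summing over $j$ proves (8). □

For fixed $N$, the theorem says that with high probability

$$T=n^{(t(1-t)+o(1))\log_Mn},\qquad t=\min\{\gamma,1/2\}.\tag{9}$$

We note that the exponent does not depend on $F$, so other local minima do not affect it. It increases with $\gamma$ up to $\gamma=1/2$, so in this range more accurate simulation slows the method down.

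With exact evaluations and finite $\lambda$, the limit in (7) has distribution function

$$\exp\left(-\lambda\sqrt{1-4x}\right),\qquad0\le x\le1/4.$$

Thus the change from direct descent to the behavior in (9) takes place when $N$ has order $(\log n)^D$.

## 4 ACCURACY OF THE REPORTED SOLUTION

One might hope that the method reports a nearly optimal point long before time $T$. The next theorem determines how quickly correct digits are gained.

**Theorem 2** *Consider the smooth problem with the natural partition, fixed $N$, and $\gamma>0$.*

*(a) If $0<t<\min\{\gamma,1/2\}$ and $k=\lceil M^{t(1-t)d^2}\rceil$, then in probability*

$$-d^{-1}\log_2|\sigma_k^{(1)}-\theta^*|\to t.$$

*(b) For every $A\ge1$ and $\epsilon>0$ there is a $\delta>0$ such that, for all large $d$, the following holds with probability at least $1-\epsilon$. No singleton within distance $\delta$ of $\theta^*$ is visited in the first $n^A$ iterations, and $\theta^*$ is not drawn in the first $\delta n$ iterations.*

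*Proof:* For (a), take $0<\epsilon<t$ with $t+2\epsilon<\min\{\gamma,1/2\}$. The statements that follow hold with high probability.

By Lemmas 4 and 5(c), a wrong turn at some depth $j$ between $(t+\epsilon)d$ and $(t+2\epsilon)d$ forces $T_{j+1}>k$. On $\mathcal G$, all singletons visited by time $k$ are then at distance at least $2^{-j-1}d^{-2}$ from $\theta^*$.

For the opposite bound, put $i=\lceil(t-\epsilon)d\rceil$. By Lemma 5(a),

$$T_i\le V+\sum_{l<i}W_l<k/(4n).$$

By Lemma 5(b), the chain stays inside $\sigma_i$ from time $T_i$ through time $k$. From any state inside $\sigma_i$, it is at a singleton inside $\sigma_i$ exactly $d$ steps later, except with probability $d\beta_i=o(1)$. By Markov's inequality this exception occurs at no more than $k/4$ of the first $k$ times.

At least $k/2$ iterations are therefore spent at singletons inside $\sigma_i$, and one of these receives at least $k/(2n)$ visits. Each singleton outside $\sigma_i$ receives at most $T_i$ visits. Hence $|\sigma_k^{(1)}-\theta^*|\le2^{-i}$. Since $\epsilon$ is arbitrarily small, (a) follows.

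For (b), note that $\beta_j\to CNM^{-j}$ for each fixed $j$. By (3) and (6), we can choose a constant $j_0$ so that, for each fixed $j\ge j_0$ and all large $d$,

$$2\beta_j\le\min\{\epsilon/5,M^{-A-1}\},\qquad q_j\ge c\ \text{ on }B_j.$$

The events $B_j$ now involve a fixed number $m$ of digits, and $B_{j_0},B_{j_0+m},\dots$ are independent. So there is a constant $j_1$ such that a wrong turn occurs at a depth in $[j_0,j_1]$ with probability at least $1-\epsilon/5$.

By Lemma 2(b), the return from the first such turn takes at most $n^A$ steps with probability at most

$$\epsilon/5+n^AM^{-(A+1)(d-j_1)}=\epsilon/5+o(1).$$

Outside these exceptional events, $T_{j_1+1}>n^A$.

For small $\delta$, inequality (2) shows that $\sigma_{j_1+1}$ contains all points within $\delta$ of $\theta^*$, except with probability $\epsilon/5$. Before time $T_{j_1+1}$, the competing region containing $\theta^*$ has at least $nM^{-j_1-1}$ points. The probability of drawing $\theta^*$ before both that time and time $\delta n$ is thus at most $\delta NM^{j_1+1}+o(1)$. This is below $\epsilon/5$ for small $\delta$. □

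In this setting, any stopping rule that ends the run within a polynomial number of iterations and reports a visited singleton is wrong with probability tending to one.

## 5 RANDOM PARTITIONS

We now discard the geometry altogether.

**Definition 3** *The* random partition *is obtained by assigning the points of $\Theta$ to the leaves of the complete $M$-ary tree of depth $d$ by a uniformly random bijection. In any balanced partition, a region of $M^h$ points has* height *$h$.*

Large regions of a random partition all look alike, so the chain has almost no drift among them relative to simple random walk. Traps can form only near the leaves.

**Theorem 3** *Fix $M$ and $N$. Let $J$ be any function with a unique minimizer, and let $\eta\ge0$ be arbitrary. With high probability, the random partition satisfies*

$$E[T\mid\text{partition}]\le n^2\exp(C(\log d)^2)=n^{2+o(1)}.$$

*The constant and the rate at which the probability tends to one depend only on $M$ and $N$.*

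*Proof:* Give the points distinct ranks $r(\theta)\in\{1,\dots,n\}$ in nondecreasing order of $J$, and let $r(v)$ be the largest rank in $v$. Put $h_0=\lceil4\log_Md\rceil$. Call a region other than $\Theta$ *high* if its height exceeds $h_0$, and *low* otherwise. We write $\Gamma$ for any factor of the form $\exp(C(\log d)^2)$.

*High regions.* For a uniform subset of size $m$, the fraction of ranks below a given threshold differs from its mean by more than $x$ with probability at most $2e^{-2mx^2}$ (Hoeffding, 1963). Take a union bound over all thresholds, all regions of height at least $h_0$, and all surrounding regions. With high probability, the rank distribution functions of all these sets are within $Cd^{-3/2}$ of that of $\Theta$. The distribution functions of their indices are then within $Cd^{-3/2}$ of a common one.

Given the indices, the probability that a specified region wins is a $[0,1]$-valued function that is monotone in each index. Changing one distribution function by at most $x$ changes its mean by at most $x$. Competitions among these sets are thus fair up to $O(d^{-3/2})$.

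For high $v$ this gives $a(v)\ge c$ and $a(v)/b(v)=1+O(d^{-3/2})$, except at depth one, where the ratio tends to $(M+1)/M$. Consequently

$$c\le\prod_v\frac{a(v)}{b(v)}\le C\tag{10}$$

along every descending path of high regions.

*First-step equations.* Fix a partition with these properties. For $v\not\ni\theta^*$, put $e(v)=a(v)E\tau(v)$. Conditioning on the first step gives

$$e(v)=\frac{a(v)}{b(v)}\Big(1+\sum_{u:s(u)=v}e(u)\Big).$$

Iterating, with sums and products taken over regions,

$$e(w)=\sum_{v\subseteq w}\ \prod_{v\subseteq u\subseteq w}\frac{a(u)}{b(u)}.\tag{11}$$

Let $S=1+\sum_we(w)$, where $w$ ranges over the regions with $\theta^*\in s(w)\setminus w$. The mean time $t_j$ to go from $\sigma_j$ to $\sigma_{j+1}$ satisfies

$$a(\sigma_{j+1})t_j\le S+\frac{b(\sigma_j)}{a(\sigma_j)}\,a(\sigma_j)t_{j-1},\tag{12}$$

where the last term is absent for $j=0$.

A low region $\sigma_j$ has at most $Md^4$ points. It wins if its first draw is $\theta^*$ and has the smallest noise variable. Thus $a(\sigma_j)\ge d^{-C}$. There are only $h_0+1$ such regions, so (10) and (12) give

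$$E[T\mid\text{partition}]=\sum_jt_j\le\Gamma S.$$

*Low regions.* Let $v\not\ni\theta^*$ be low. Let $r$ be the minimum of $r(u)$ over the subregions $u$ of $v$, or $r=r(v)$ if $v$ is a singleton. With probability at least $|v|^{-MN}$, all draws inside $v$ have rank at least $r$. The number of points outside $v$ with rank less than $r$ is at least

$$\max\{1,r-1-|v|\}\ge r/(|v|+2).$$

Requiring that a draw of such a point have the smallest noise variable and win any tie costs a constant factor. Hence $b(v)\ge d^{-C}r/n$.

For a leaf $l$ whose ancestors at heights $1,\dots,h_0$ are $v_1,\dots,v_{h_0}$, define

$$X(l)=\frac n{r(l)}\prod_{h=1}^{h_0}\ \sum_{u:s(u)=v_h}\frac n{r(u)}.$$

All factors are at least one. By (10) and the bound on $b(v)$, the product in (11) is at most $\Gamma X(l)$ for any leaf $l$ in $v$. Each leaf lies in $d+1$ regions, so $S\le\Gamma\sum_lX(l)$.

*A square-root moment.* We bound the last sum under the unconditioned random partition. Expand $X(l)$ into $M^{h_0}$ terms of the form

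$$\frac n{r(l)}\prod_{h=1}^{h_0}\frac n{r(u_h)}.$$

Since $|u_h|=M^{h-1}\ge h$, we can choose distinct leaf positions $l_h\in u_h$ without looking at their ranks. Replacing $r(u_h)$ by $r(l_h)$ can only increase the term, and each position then appears at most twice. The square root of the term is therefore at most a product of factors $n/r(l')$ over $p\le h_0+1$ distinct positions $l'$. For large $d$, the mean of that product is at most

$$(n-p)^{-p}\Big(\sum_{r=1}^n\frac nr\Big)^p\le(Cd)^{h_0+1}.$$

Subadditivity of the square root gives $E(\sum_lX(l))^{1/2}\le\Gamma n$. By Markov's inequality, $\sum_lX(l)\le(d\Gamma n)^2$ with probability at least $1-1/d$. Combining the bounds proves the theorem. □

By Markov's inequality again, $T\le n^{2+o(1)}$ with high probability. Comparing with (9) answers the question of the introduction. For every smooth problem, every fixed $N$, and every $\gamma>0$, the random partition reaches the optimum superpolynomially sooner than the natural one, with high probability.

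## 6 A LOWER BOUND FOR ALL BALANCED PARTITIONS

It remains to ask whether a more ingenious partition could do better than both. We show that for a noiseless parabola it cannot improve the exponent.

In this section $M=2$, $N$ is fixed, $\eta=0$, $\Theta=\{1,\dots,n\}$, and $J(\theta)=(\theta-\theta^*)^2$. The balanced partition is arbitrary, so its regions need not be intervals. A subscript $x$ indicates that $\theta^*=x$. Constants depend only on $N$, and the *neighbors* of $x$ are the points $x\pm1$ that lie in $\Theta$.

The idea is that the chain cannot reliably distinguish the optimum from a neighbor. To show this we first need lower bounds on the transition probabilities.

**Lemma 6** *There is a $c>0$ such that, for every sufficiently large constant $h_1$, at least $9n/10$ points $x$ have the following property. For every region $u\ni x$ of height $h$ with $h_1\le h<d$,*

$$a_x(u)\ge c\,2^{-h/2},$$

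*and, if $x$ has a neighbor outside $u$,*

$$b_x(u)\ge c\,2^{h/2}/n.$$

*Proof:* We use the one-dimensional maximal inequality. For measures $\mu$ and $\nu$ on $\Theta$, the union of the intervals $I$ with $\nu(I)>K\mu(I)$ has $\mu$-measure at most $2\nu(\Theta)/K$. This holds because a minimal subcover by such intervals covers no point more than twice.

Fix $u$ of height $h$ and put $K=2^{h/2}$. First let $\mu$ be the uniform law on $u$, and let $\nu$ be the sum of the uniform laws on its at most two competitors in state $s(u)$. The nonempty sublevel sets of $J$ are intervals containing the optimum. Lemma 1 therefore gives the first bound for all but $4|u|/K$ points $x\in u$.

Next let $\partial u$ be the set of points of $u$ with a neighbor outside $u$. Let $\mu$ and $\nu$ be the counting measures on $\partial u$ and $u$. All but $2|u|/K$ points $x\in\partial u$ satisfy $|I\cap u|\le K|I\cap\partial u|$ for every interval $I\ni x$.

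For such an $x$, let $I$ consist of the points within $r=\lfloor2^h/(32N)\rfloor$ of $x$. Either at least $r/2$ points of $I$ lie outside $u$, or at least $r/(2K)$ lie in $\partial u$. In both cases, at least $r/(4K)$ points outside $u$ are within $r+1$ of $x$. In state $u$, some draw from inside $u$ is this close to $x$ with probability at most

$$2N(2r+3)2^{1-h}\le1/2$$

when $h_1$ is large. So $b_x(u)\ge r/(8Kn)$, which is the second bound.

The total number of exceptional points is at most $6n\sum_{h\ge h_1}2^{-h/2}\le n/10$. □

**Theorem 4** *For the noiseless parabola with fixed $N$, there is a $c>0$ such that, for all large $d$ and every balanced binary partition, a uniformly drawn optimum gives*

$$P(T\ge cn^2)\ge c.$$

*Proof:* At most $n/2$ of the pairs $\{x,x+1\}$ are regions. For large $n$, there are thus at least $n/4$ pairs $\{x,y\}$, with $y=x+1$, that are not regions and whose two points both satisfy Lemma 6. Fix such a pair.

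Let $z$ be the smallest region containing both points, and let $H\ge2$ be its height. For $1\le h<H$, let $u_h\ni x$ and $w_h\ni y$ be the regions of height $h$.

Moving the optimum from $x$ to $y$ changes the comparison of two draws $\theta$ and $\theta'$, including whether they tie, only if

$$\theta+\theta'\in\{2x,2x+1,2x+2\}.$$

If one of the draws comes from a region of $m$ points, this has probability at most $3/m$. The chance that a region wins depends only on comparisons involving its own draws. For $v\in\{u_h,w_h\}$ we obtain

$$|a_x(v)-a_y(v)|\le C2^{-h},\qquad|b_x(v)-b_y(v)|\le C/n.$$

Apply Lemma 6 to $x\in u_h$ and to $y\in w_h$. If $h_1$ is large enough, then for $h_1\le h<H$

$$\left|\log\frac{a_x(v)}{a_y(v)}\right|+\left|\log\frac{b_x(v)}{b_y(v)}\right|\le C2^{-h/2}.\tag{13}$$

At every height $1\le h<H$, and for either optimum, we also have

$$a(v)\ge2^{-h-N-1}.\tag{14}$$

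Indeed, $v$ draws its member of $\{x,y\}$ with probability at least $2^{-h}$. If that member is not the optimum, the optimum is missed with probability at least $2^{-N}$, and then $v$ at worst ties with one other region.

For $\xi\in\{x,y\}$ define

$$R_\xi=\sum_{h=1}^{H-1}\frac1{a_\xi(u_h)}\prod_{h<i<H}\frac{b_\xi(u_i)}{a_\xi(u_i)},$$

and define $R'_\xi$ in the same way with $w_h$ in place of $u_h$. Observed on the path from $u_1$ through $z$ to $w_1$, and stopped at its ends, the chain is a birth-and-death chain. By the gambler's ruin formula, it goes from $z$ to $w_1$ before $u_1$ with probability $R_\xi/(R_\xi+R'_\xi)$.

The errors in (13) are summable, so each term of $R_\xi$ with $h\ge h_1$ changes by a bounded factor when $\xi$ changes. By (14), each term with $h<h_1$ is at most a constant times the term with index $h+1$, whenever that exists. If $H\le h_1$, the whole sum lies in $[1,C]$. In all cases $R_x/R_y\in[c,C]$, and likewise $R'_x/R'_y\in[c,C]$. Therefore

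$$\frac{R_x}{R_x+R'_x}+\frac{R'_y}{R_y+R'_y}\ge c.\tag{15}$$

Suppose that the optimum is $x$ and the chain reaches $w_1$ before $u_1$. In state $w_1$ the point $y$ is always drawn, so the only singletons that can be entered are neighbors of $x$. In $w_1$ and in those singletons, backtracking requires one of at most two points to be drawn from the surrounding region. Lemma 2(b) applies with $\beta=4N/n$ and $d-j=2$. It shows that $T\ge cn^2$ with conditional probability at least $1/2$.

The same holds with $x$ and $y$ interchanged. The chain must pass through $z$ in either case, so (15) gives

$$P_x(T\ge cn^2)+P_y(T\ge cn^2)\ge c.$$

Sum over the pairs, noting that each point belongs to at most two of them. □

The theorem also applies to any randomized choice of partition that is independent of the optimum. In particular, the exponent 2 in Theorem 3 cannot be lowered.

## 7 NUMERICAL EXAMPLE

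The slowdown can be verified by hand at a moderate problem size. Let $\Theta=\{0,\dots,2^{30}-1\}$, $\theta^*=(2^{30}-1)/3$, and $J(\theta)=(\theta-\theta^*)^2$. Use the natural partition, $N=1$, and exact evaluations.

Number the $m=2^{30-j}$ points of $\sigma_j$ from zero, starting at the end nearer to $\theta^*$. The optimum then has position $x=(m-1)/3$ or $x=(m-2)/3$. For $j\le23$, every point of $\sigma_{j+1}$ is better than every point outside $\sigma_j$. A wrong turn therefore occurs whenever the positions of the two draws inside $\sigma_j$ sum to less than $2x$. Counting these pairs gives

$$q_j\ge\frac{(m-8)(m-2)}{18m^2}\ge\frac1{20}.$$

A wrong turn at some depth $8\le j\le23$ thus has probability at least $1-0.95^{16}>0.55$.

Inside $\sigma_j$, backtracking requires a draw from a set of at most $2m$ points, so $b(v)\le2^{2-j}$. Since $(j-3)(30-j)\ge110$ in this range, Lemma 2(b) bounds the probability of returning within $2^{105}$ iterations by $1/16$. Hence

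$$P(T>2^{105})>0.55\cdot\tfrac{15}{16}>\tfrac12.$$

The problem has about $10^9$ feasible points, and the median number of iterations exceeds $4\times10^{31}$.

## 8 SUMMARY

We have determined the logarithmic order of the time that the basic NP method takes to reach a uniformly placed optimum of a smooth problem under the natural partition. For a fixed sample size, and noise that is absent or decreases as a power of $n$, this time is superpolynomial. A random partition needs at most $n^{2+o(1)}$ iterations, and for the noiseless parabola no balanced binary partition has a smaller exponent with high probability. With exact evaluations, the natural partition leads directly to the optimum once the sample size is of larger order than $(\log n)^D$. The advice to cluster good solutions should therefore be accompanied by a sample size that grows with the depth of the partition.
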